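\documentclass[10pt, technote, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\W}{\boldsymbol{W}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Coherence Time in Layered Erasure Interference Channels without CSI at Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the sum capacity $C(T)$ of a two-user layered erasure interference channel depends on the coherence time
$T$. The four fading levels are independent, are redrawn together every $T$ channel uses, and are known only at the
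receivers. It is easy to see that $TC(T)$ is superadditive. We prove a converse: for every finite superadditive
sequence $g(1),\dots,g(M)$, some channel has $C(T)=c_0+c_1g(T)/T$ for all $T\le M$, with $c_1>0$. We also prove that a
nonempty set of coherence times is the set of maximizers of $C$ for some channel if and only if it is closed under
addition. In particular, slower fading can strictly reduce capacity. The channels are built for this purpose. They
have many layers, and the differences in rate are very small.
\end{abstract}

\section{Introduction}
The layered erasure model~\cite{TseYates} adds fading to the linear deterministic model~\cite{ADT,BreslerTse} by making
the number of bits that survive on each link random. With channel state information~(CSI) at the receivers only, its
capacity region under one-sided interference was found by Zhu and Guo~\cite{ZhuGuo}. For two-sided interference, bounds
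that are tight in the weak and strong regimes were given by Vahid \emph{et al.}~\cite{Vahid} for one layer and by
Zhu~\cite{Zhu} for any number of layers. These works take the fading to be independent over time. On a single link this
assumption is harmless, since the ergodic capacity depends only on the marginal law of the fading. The constant-gap
results of~\cite{SKD} for Gaussian interference channels are likewise insensitive to the length of the fading blocks.

Here we keep the channel of~\cite{Zhu}, hold its four levels fixed for $T$ consecutive uses, and ask which functions of
$T$ can occur as the sum capacity $C(T)$. A longer block teaches the transmitters nothing, and the receivers know the
state anyway. One might therefore expect $C(T)$ to be constant, or at least nondecreasing. Neither is true in general.
Over any finite range of $T$, and up to an offset and a positive scale factor, the only constraint is that $TC(T)$ be
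superadditive. Over the whole range, the best coherence times can form any nonempty set that is closed under addition.
For example, there is a channel on which all even coherence times are equally good and every odd one is strictly worse.
Both results come from a family of channels whose sum capacity is given by the value of an integer knapsack problem.

The closest earlier work we know is that of Jafar~\cite{Jafar}, who showed that temporal correlation can help a network
without CSI at the transmitters. His schemes rely on fading blocks that are staggered across links, whereas our links
all change together. Arithmetic conditions like ours are known in network coding, where solvability can require the
alphabet size to be a perfect power~\cite{Lehman}, and linear solvability can require the dimension to be a multiple of
a given integer~\cite{DasRai,ConnellyZeger}. Those results concern exact solutions of a fixed length, and the coding
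capacity of a network does not depend on the alphabet~\cite{Cannons}. In our setting the arithmetic appears in the
Shannon capacity itself, with arbitrary codes of unbounded length.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:cases} works
out some special cases. The proofs are in Section~\ref{sec:proof}, except for two lemmas that are proved in the
appendices. Section~\ref{sec:conclude} lists open questions.

\section{Model and Notations}\label{sec:model}
Transmitters~1 and~2 send vectors $\W,\X\in\F_2^q$. Their entries are called layers, and layer~1 is the top one. Write
$\W^\ell$ for the top $\ell$ layers of $\W$. The two receivers observe
\begin{align}
  \Y=\W^{N_{11}}\oplus\X^{N_{21}},\qquad \Z=\W^{N_{12}}\oplus\X^{N_{22}},\label{eq:sys}
\end{align}
where vectors of different lengths are added with their lowest layers aligned. The levels $N_{11},N_{21},N_{12},N_{22}$
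are independent, with laws $p_{11},p_{21},p_{12},p_{22}$ on $\{0,\dots,q\}$. By a \emph{channel} we mean a choice of
$q$ and of these four laws. Receiver~1 knows its \emph{state} $(N_{11},N_{21})$, and receiver~2 knows its state
$(N_{12},N_{22})$.

With \emph{coherence time} $T$, time is divided into blocks of $T$ uses. The four levels are constant in each block and
i.i.d.\ across blocks. The transmitters know the four laws and the block boundaries, but not the levels, and there is
no feedback. Let $\mathcal C(T)$ be the capacity region under vanishing average error probability, in bits per channel
use, and let $C(T)$ be the sum capacity. The model of~\cite{Zhu} is the case $T=1$.

We treat a block as one use of a memoryless channel of the form~\eqref{eq:sys} in which each layer is an element of
$\F_2^T$. We also view an input as a column of $qT$ bits, listed layer by layer from the top. In this view a block is
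exactly one use of the i.i.d.\ channel with levels $TN_{11},TN_{21},TN_{12},TN_{22}$. That channel therefore has
capacity region $T\mathcal C(T)$.

The input in block $i$ is $\W[i]$, and $(\W)^n$ stands for $\W[1],\dots,\W[n]$. For an interval of layers
$I=(\ell,\ell']=\{\ell+1,\dots,\ell'\}$, let $\W_I$ be the layers in $I$ and let $\W_{<I}=\W^\ell$ be the layers above
$I$. Let $\partial I$ be the signed measure with mass $+1$ at level $\ell'$ and mass $-1$ at level $\ell$. A
nonnegative combination of such measures is called \emph{upward}. Adding an upward measure to a law makes the level
stochastically larger. We write $\ip{\mu}{f}=\sum_\ell\mu(\ell)f(\ell)$. Logarithms are to base~2.

\section{Main Results}\label{sec:main}
One constraint is immediate. If the blocks have length $T_1+T_2$, we can run one code on the first $T_1$ uses of every
block and a second code on the other $T_2$ uses. By the union bound,
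\begin{align}
  T_1\mathcal C(T_1)+T_2\mathcal C(T_2)\subseteq(T_1+T_2)\,\mathcal C(T_1+T_2).\label{eq:super}
\end{align}
Hence $TC(T)$ is superadditive. The next two theorems are converses to this observation.

\begin{theorem}\label{thm:shape}
For real numbers $g(1),\dots,g(M)$, the following are equivalent.
\begin{enumerate}
\item $g(T_1+T_2)\ge g(T_1)+g(T_2)$ whenever $T_1+T_2\le M$.
\item There are a channel and constants $c_0\in\mathbb R$ and $c_1>0$ such that
\[
  C(T)=c_0+c_1\frac{g(T)}{T},\qquad T=1,\dots,M.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:set}
For a nonempty set $\mathcal S$ of positive integers, the following are equivalent.
\begin{enumerate}
\item $\mathcal S$ is closed under addition.
\item There is a channel for which $\mathcal S=\{T: C(T)=\sup_{T'}C(T')\}$.
\end{enumerate}
\end{theorem}

Both follow from one capacity computation. Fix positive integers $a_1,\dots,a_d$ with sum $r$, and real numbers
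$v_1,\dots,v_d\in[0,1]$. Call $T$ \emph{feasible} if $\sum_ja_js_j=T$ has a solution in nonnegative integers $s_j$. For
feasible $T$, define the knapsack value
\begin{align}
  G(T)=\max\Big\{\sum_jv_js_j\ :\ \sum_ja_js_j=T,\ s_j\in\mathbb Z_{\ge0}\Big\}.\label{eq:knap}
\end{align}

\begin{theorem}\label{thm:knap}
There is an integer $q\le108(r+1)^4$ such that, for each $\kappa\in[0,2^{-q}]$, there are a channel with $q$ layers and
a constant $C^*$ with the following property. For every $T$ with $\kappa\le2^{-qT}$,
\begin{subequations}
\begin{align}
  C(T)&=C^*+\frac{\kappa\,G(T)}{2T}&&\text{if $T$ is feasible},\label{eq:feasible}\\
  C(T)&<C^*&&\text{otherwise}.\label{eq:infeasible}
\end{align}
\end{subequations}
In particular, when $\kappa=0$ these statements hold for all $T$.
\end{theorem}

\begin{remark}
The rate in~\eqref{eq:feasible} is achieved by a Han--Kobayashi scheme~\cite{HK}. The converse covers all codes,
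including nonlinear codes that span any number of blocks.
\end{remark}

\begin{remark}
The theorems are also statements about the i.i.d.\ model of~\cite{Zhu}, because $TC(T)$ is its sum capacity when all
levels are multiplied by $T$. If the levels are constants, this operation multiplies the capacity by
$T$~\cite{BreslerTse}. If they are random, Theorem~\ref{thm:shape} shows that the deviation from linear scaling can
have any superadditive shape over a finite range.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:shape} the channel depends on $g$ and $M$. It has $O(M^8)$ layers, and our $c_1$ is exponentially
small in $qM$. The theorem thus determines the possible shapes of $C(T)$ but not how large its variation can be. The
restriction to a finite range cannot simply be dropped: $g(T)=T^2$ is superadditive, while $C(T)\le2q$.
\end{remark}

\section{More Discussion: Special Cases}\label{sec:cases}

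\subsection{Channels on Which the Coherence Time Is Irrelevant}
The outer bound of~\cite[Theorem~1]{Zhu} is built from means of homogeneous functions of the levels and from sums over
$l$ of functions of tail probabilities, such as $\Prob(N_{21}-N_{11}\ge l)$. Multiplying all levels by $T$ multiplies
each mean by $T$ and repeats each summand $T$ times. So the same bound contains $\mathcal C(T)$ for every $T$. On the
other hand, $\mathcal C(1)\subseteq\mathcal C(T)$ by~\eqref{eq:super}. Whenever that bound is tight for $T=1$, as in
the stochastically weak and strong cases of~\cite{Zhu}, the region $\mathcal C(T)$ does not depend on $T$. By the same
argument, no outer bound that scales linearly with the levels is tight at $T=1$ for a channel from
Theorem~\ref{thm:set} with $1\notin\mathcal S$.

\subsection{Comparing Two Coherence Times}
\begin{corollary}
The inclusion $\mathcal C(T)\subseteq\mathcal C(T')$ holds for every channel if and only if $T$ divides $T'$.
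\end{corollary}
\begin{IEEEproof}
If $T$ divides $T'$, apply~\eqref{eq:super} repeatedly. Otherwise, let $\mathcal S$ be the set of multiples of $T$ in
Theorem~\ref{thm:set}. The resulting channel has $C(T')<C(T)$.
\end{IEEEproof}

\subsection{Ranking Several Coherence Times}
\begin{corollary}
A ranking of $1,\dots,M$ without ties is the ranking by sum capacity on some channel if and only if $T_1+T_2$ is ranked
above at least one of $T_1$ and $T_2$ whenever $T_1+T_2\le M$. Here $T_1=T_2$ is allowed.
\end{corollary}
\begin{IEEEproof}
The condition is necessary because~\eqref{eq:super} gives $C(T_1+T_2)\ge\min(C(T_1),C(T_2))$. For sufficiency, let
$b(T)$ be the position of $T$ in the ranking, with position~1 the best, and put $g(T)=-TM^{b(T)}$. If
$b(T_1+T_2)<b(T_1)$, then $-g(T_1+T_2)\le M^{b(T_1)}\le-g(T_1)-g(T_2)$. So $g$ is superadditive, and
Theorem~\ref{thm:shape} applies.
\end{IEEEproof}

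For instance, the ranking $m,m+1,\dots,2m-1,m-1,m-2,\dots,1$ meets the condition. Hence for every $m\ge2$ some channel
has
\[
  C(m)>C(m+1)>\dots>C(2m-1).
\]
This decreasing run is as long as possible, since $C(2m)\ge C(m)$.

\section{Proof of the Theorems}\label{sec:proof}
We first deduce Theorems~\ref{thm:shape} and~\ref{thm:set} from Theorem~\ref{thm:knap}. In both, the second statement
implies the first by~\eqref{eq:super}.

Let $g$ be superadditive. After adding a multiple of $T$ to $g(T)$ and dividing by a positive constant, we may assume
that $0\le g\le1$. Take $d=M$, $a_j=j$, $v_j=g(j)$ and $\kappa=2^{-qM}$. Superadditivity gives $G(T)=g(T)$ for $T\le M$,
so~\eqref{eq:feasible} proves Theorem~\ref{thm:shape}.

Let $\mathcal S$ be closed under addition. It is generated by finitely many elements $a_1,\dots,a_d$, namely its
smallest element in each residue class modulo $\min\mathcal S$ that it meets. The feasible $T$ are then exactly the
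elements of $\mathcal S$, and the case $\kappa=0$ proves Theorem~\ref{thm:set}.

It remains to prove Theorem~\ref{thm:knap}. The plan is as follows. We make certain intervals of user~1's layers
collide with intervals of user~2's layers of the same length. To reach the target rate, the two colliding signals must
be separable and must together fill the interval. This forces their conditional entropies to be integers. The pattern
of collisions then makes these integers solve the knapsack equation.

\subsection{Preliminary Lemmas}
Fix a random input sequence $(\W)^n$. For a law $p$, let $(N)^n$ be i.i.d.\ with law $p$ and independent of $(\W)^n$.
Call $(N[i],\W^{N[i]}[i])$ the \emph{$p$-view} of block $i$. Define
\begin{align*}
  h_1(p)&=\frac1nH\big((\W^N)^n\,\big|\,(N)^n\big),\\
  \varphi_{1,p}(\ell)&=\frac1n\sum_{i=1}^nH\big(\W^\ell[i]\,\big|\,\text{the $p$-views of all blocks other than $i$}\big).
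\end{align*}
Define $h_2$ and $\varphi_{2,p}$ from $(\X)^n$ in the same way. The first lemma holds for either user, so we omit the
user index.

\begin{lemma}\label{lm:tangent}
Let $p$ be a law, and let $\Delta$ and $\Delta'$ be upward.
\begin{enumerate}
\item[(a)] If $p+\Delta$ is a law, then $\ip{\Delta'}{\varphi_{p+\Delta}}\le\ip{\Delta'}{\varphi_p}$.
\item[(b)] For either sign, if $p\pm\Delta$ is a law, then $h(p\pm\Delta)\le h(p)\pm\ip{\Delta}{\varphi_p}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For any side information $O$, pairing an upward measure with the function $\ell\mapsto H(\W^\ell[i]\mid O)$ gives a
nonnegative combination of terms $H(\W_I[i]\mid\W_{<I}[i],O)$. Suppose that $O$ consists of views of the other blocks.
If their levels are made stochastically larger, these terms do not increase. To see this, couple the old and new levels
monotonically and independently of the input. Given both levels, the old view is a function of the new one. This
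proves~(a).

For~(b), change the law from $p$ to $p\pm\Delta$ one block at a time. By the chain rule, step $i$ changes the total
entropy by $\pm\sum_\ell\Delta(\ell)H(\W^\ell[i]\mid O)$, where $O$ consists of the $(p\pm\Delta)$-views of the earlier
blocks and the $p$-views of the later ones. Now replace the earlier views by $p$-views. By the first paragraph, the sum
over $\ell$ does not decrease in the case of $+$ and does not increase in the case of $-$. Summing over $i$ gives~(b).
\end{IEEEproof}

Lemma~\ref{lm:tangent} is a form of the Marton-style expansion used in~\cite{ZhuGuo,Zhu} and of the entropy leakage
lemma of~\cite{Vahid}. It is also the analog of the concavity of multilinear extensions of submodular functions along
nonnegative directions~\cite{CCPV}.

The second lemma is the source of integrality. Its error term is linear in $\delta$, which we need in order to get
equality in~\eqref{eq:feasible}. The proof is in Appendix~\ref{app:integer}.

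\begin{lemma}\label{lm:integer}
Let $(A,U)$ and $(B,V)$ be independent pairs of finite random variables with $A,B\in\F_2^k$, and let
\[
  \delta=H(A\mid U)+H(B\mid V)+k-2H(A\oplus B\mid U,V).
\]
Then $|H(A\mid U)+H(B\mid V)-k|\le\delta$, and $H(B\mid V)$ is within $730\cdot4^k\delta$ of an integer.
\end{lemma}

\subsection{The Channel}
Let $j(1),\dots,j(r)$ be a list in which each index $j$ occurs $a_j$ times. Let $t_j$ be the first position of $j$ in
the list, and write $t'=t_{j(t)}$. Put
\[
  D=9(r+1),\qquad k_t=(r+1+t)D,\quad t=0,\dots,r.
\]

\emph{Layers of user~1.} Starting from the top, lay out consecutive intervals, called \emph{segments}, with the
following lengths. They are grouped into \emph{words} $0,1,\dots,r$:
\begin{align}
  \text{word $0$: }(rD,\ k_0),\qquad\text{word $t$: }(k_{t-1},\ D,\ k_{t'-1}),\quad t=1,\dots,r.\label{eq:words}
\end{align}
Word $t$ has one \emph{short} segment $S_t$, of length $rD$ if $t=0$ and $D$ otherwise. Its other segments are
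\emph{long}. Let $Q$ be the total length. Let $\mathcal L_1$ consist of level~1 and the endpoints of the segments,
including $0$ and $Q$. Thus $|\mathcal L_1|=3r+4$.

A \emph{test} is either a long segment or the union of a long segment with the short segment of its word. There are
$\tau=4r+2$ tests. Let $K$ be the sum of their lengths. The tests in word~0 have lengths $k_0,k_r$, and those in word
$t\ge1$ have lengths $k_{t-1},k_t,k_{t'-1},k_{t'}$. Each of $k_0,\dots,k_r$ occurs.

\emph{Layers of user~2.} For $t=0,\dots,r$, put $m_t=2(t+1)Q$ and call $J_t=(m_t-k_t,m_t]$ a \emph{probe}. Let $q=m_r$,
and let $\mathcal L_2$ be the set of the $2r+2$ endpoints of the probes. Since $k_t\le Q$, every level in
$\mathcal L_2$ is at least $Q$, and consecutive probes are separated by at least $Q$ layers. For a test $I$, let $J(I)$
be the probe of the same length. Counting segments gives $(2r+1)k_0\le Q\le(3r+2)k_r$, and therefore
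\begin{align}
  Q\ge54(r+1),\qquad 432\le4Q\le q\le108(r+1)^4.\label{eq:sizes}
\end{align}

\emph{Fading laws.} Define the upward measures
\[
  \Delta_1=\sum_{\text{tests }I}\partial I,\qquad
  \Delta_2=\sum_{\text{tests }I}\partial J(I),\qquad
  \Psi=\sum_{j=1}^dv_j\,\partial S_{t_j},\qquad
  \Pi_1=\partial(0,1],\qquad\Pi_0=\partial(1,rD].
\]
Let $\theta=q^{-2}$ and $\lambda=5\tau/K$. Note that $\kappa\le2^{-q}\le\theta/2$. Since $k_0\le K/\tau\le Q$,
\begin{align}
  1/Q\le\lambda<1/3,\qquad\lambda rD<5.\label{eq:lambda}
\end{align}
Let $p_{12}$ be uniform on $\mathcal L_1$. Let $p_{21}$ have mass $\lambda$ at $0$ and spread the remaining mass
uniformly over $\mathcal L_2$. The direct links are small perturbations of the cross links:
\begin{align}
  p_{11}=p_{12}+\theta(2\Delta_1+\Pi_1-\Pi_0)+\kappa\Psi,\qquad p_{22}=p_{21}+2\theta\Delta_2.\label{eq:laws}
\end{align}
The two perturbations together move a mass of at most $\theta(4\tau+2)+\kappa r\le Q\theta\le1/(4q)$. The atoms of
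$p_{12}$ on $\mathcal L_1$ and of $p_{21}$ on $\mathcal L_2$ are at least $1/(3r+4)$. Hence $p_{11}$ and $p_{22}$ are
laws, and their atoms on these sets are at least $1/(6r+8)\ge1/Q$. We record two consequences.
\begin{enumerate}
\item[(P1)] At either receiver, each state in $\mathcal L_1\times(\mathcal L_2\cup\{0\})$ has probability at least
$Q^{-2}\ge16\theta$.
\item[(P2)] The laws of the states at the two receivers are within $1/(4q)$ in total variation.
\end{enumerate}
Finally, let $\bar N_1=\E\max(N_{11},N_{21})$ and $\bar N_2=\E\max(N_{12},N_{22})$, and set
\begin{align}
  C^*=\tfrac12\big(\bar N_1+\bar N_2+\theta(2K+1)\big).\label{eq:Cstar}
\end{align}
Neither the channel nor $C^*$ depends on $T$.

\subsection{Converse}
Fix $T$ with $\kappa\le2^{-qT}$. Consider codes over $n$ blocks with rates $(R_1,R_2)$ and vanishing error probability.
Let $H_Y$ be $1/n$ times the entropy of $(\Y)^n$ given the states of receiver~1, and define $H_Z$ similarly. Fano's
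inequality gives
\[
  TR_1\le H_Y-h_2(p_{21})+o(1),\qquad TR_2\le H_Z-h_1(p_{12})+o(1).
\]
Since $H_Y\le T\bar N_1$ and $H_Z\le T\bar N_2$, it follows that
\begin{align}
  2T(R_1+R_2-C^*)\le\Xi+o(1),\qquad
  \Xi:=H_Y+H_Z-2h_1(p_{12})-2h_2(p_{21})-\theta T(2K+1).\label{eq:Xi}
\end{align}

\emph{Step 1: Bounds on the output entropies.} In each block, attach to the state $(N_{11},N_{21})$ a random pair
$(N_1',N_2')$, independently of the inputs and of the other blocks. The pair equals the state unless one of the
following mutually exclusive \emph{moves} occurs. The probabilities are unconditional, and $\eta\in[0,2\theta]$ is a
parameter.
\begin{itemize}
\item \emph{Cut} at a test $I=(\ell,\ell']$ with $J(I)=(m,m']$: with probability $\eta$, the state is $(\ell',m')$ and
the pair is $(\ell,m)$.
\item \emph{Drop}: with probability $\theta$, the state is $(1,0)$ and the pair is $(0,0)$.
\item \emph{Extension}: with probability $\theta$, the state is $(1,0)$ and the pair is $(rD,0)$.
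\end{itemize}
Different tests use different states, so (P1) shows that such a pair exists. The laws of $N_1'$ and $N_2'$ are
$\pi_1+(\theta-\eta)\Delta_1$ and $\pi_2+(\theta-\eta)\Delta_2$, where
\[
  \pi_1=p_{12}+\theta\Delta_1+\kappa\Psi,\qquad\pi_2=p_{21}-\theta\Delta_2.
\]
Let $\Lambda[i]$ consist of the state, the pair, and the prefixes $\W^{N_1'}$ and $\X^{N_2'}$ in block $i$. We describe
$(\Y)^n$ by first describing all the prefixes. This gives
\begin{align}
  H_Y\le h_1(\text{law of }N_1')+h_2(\text{law of }N_2')+\frac1n\sum_iH\big(\Y[i]\,\big|\,(\Lambda)^n\big).
  \label{eq:cut}
\end{align}
The prefixes determine $\Y[i]$ if there is no move or an extension. After a drop, only $\W^1[i]$ is missing, which is
$T$ bits. After a cut at $I$, only $\W_I[i]\oplus\X_{J(I)}[i]$ is missing, which is $|I|T$ bits.

For the choice $\eta=\theta$, let $O_i$ be the collection of all $\Lambda[i']$ with $i'\ne i$. Put
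$\varphi=\varphi_{1,\pi_1}$ and $\psi=\varphi_{2,\pi_2}$. Because the two input sequences are independent of each other
and of the states and pairs,
\begin{align}
  \varphi(\ell)=\frac1n\sum_iH(\W^\ell[i]\mid O_i),\qquad\psi(m)=\frac1n\sum_iH(\X^m[i]\mid O_i).\label{eq:phipsi}
\end{align}
Also define
\begin{align}
  \sigma=\frac1n\sum_i\sum_{\text{tests }I}
  H\big(\W_I[i]\oplus\X_{J(I)}[i]\,\big|\,\W_{<I}[i],\X_{<J(I)}[i],O_i\big)\label{eq:sigma}
\end{align}
and $H_0=h_1(\pi_1)+h_2(\pi_2)+\theta T(K+1)$. We have three bounds:
\begin{subequations}
\begin{align}
  H_Y&\le H_0-\theta\big[T-\varphi(1)+KT-\sigma\big],\label{eq:b1}\\
  H_Y&\le h_1(\pi_1-\theta\Pi_0)+h_2(\pi_2)+\theta T(K+1)\le H_0-\theta\ip{\Pi_0}{\varphi},\label{eq:b2}\\
  H_Y&\le h_1(\pi_1-\theta\Delta_1)+h_2(\pi_2-\theta\Delta_2)+\theta T(2K+1)
      \le H_0-\theta\big[\ip{\Delta_1}{\varphi}+\ip{\Delta_2}{\psi}-KT\big].\label{eq:b3}
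\end{align}
\end{subequations}
Bound~\eqref{eq:b1} is~\eqref{eq:cut} with $\eta=\theta$. For~\eqref{eq:b2}, take $\eta=\theta$ and omit the extension.
For~\eqref{eq:b3}, take $\eta=2\theta$. In these last two cases we bound the last term of~\eqref{eq:cut} by the number
of missing bits, and then apply Lemma~\ref{lm:tangent}(b) at $\pi_1$ and $\pi_2$. Averaging the three bounds with
weights $\frac12,\frac14,\frac14$ gives
\begin{align}
  H_Y\le H_0-\frac{\theta\bar\delta}{4},\qquad
  \bar\delta:=2(T-\varphi(1))+\ip{\Pi_0}{\varphi}+\ip{\Delta_1}{\varphi}+\ip{\Delta_2}{\psi}+KT-2\sigma.\label{eq:HY1}
\end{align}
The choice $\eta=0$ in~\eqref{eq:cut}, followed by Lemma~\ref{lm:tangent}(b) at $\pi_1$, gives one more bound:
\begin{align}
  H_Y\le h_1(\pi_1)+\theta\ip{\Delta_1}{\varphi}+h_2(p_{21})+\theta T.\label{eq:HY2}
\end{align}
At receiver~2 we use cuts only. The same argument gives, for $\eta\in[0,2\theta]$,
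\begin{align}
  H_Z\le h_1(p_{12}-\eta\Delta_1)+h_2\big(p_{21}+(2\theta-\eta)\Delta_2\big)+\eta KT.\label{eq:HZ}
\end{align}

\emph{Step 2: Reduction to one block.} Let $\varphi^\circ=\varphi_{1,p_{12}}$. Add~\eqref{eq:HY1} to~\eqref{eq:HZ} with
$\eta=\theta$. Separately, add~\eqref{eq:HY2} to~\eqref{eq:HZ} with $\eta=2\theta$. In both sums, bound every $h_1$ and
$h_2$ by Lemma~\ref{lm:tangent}(b) at $p_{12}$ and $p_{21}$, respectively. The two results are
\begin{align*}
  \Xi&\le\kappa\ip{\Psi}{\varphi^\circ}-\theta\bar\delta/4,\\
  \Xi&\le\kappa\ip{\Psi}{\varphi^\circ}-\theta\ip{\Delta_1}{\varphi^\circ-\varphi}.
\end{align*}
Their average is
\begin{align}
  \Xi\le\kappa\ip{\Psi}{\varphi}-\frac{\theta\bar\delta}{8}
     -\ip{\tfrac\theta2\Delta_1-\kappa\Psi}{\varphi^\circ-\varphi}
  \le\kappa\ip{\Psi}{\varphi}-\frac{\theta\bar\delta}{8}.\label{eq:Xi2}
\end{align}
For the last step, note that $\frac\theta2\Delta_1-\kappa\Psi$ is upward, because the short segments are disjoint, each
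lies in a test, and $\kappa v_j\le\theta/2$. Since $\pi_1-p_{12}$ is also upward, Lemma~\ref{lm:tangent}(a) applies.

By~\eqref{eq:phipsi} and~\eqref{eq:sigma}, the right side of~\eqref{eq:Xi2} is an average over $i$ and over the values
of the states and pairs in the other blocks. Fix a choice of these for which it is largest. Write $\W,\X$ for the
inputs in block $i$. Let $U$ and $V$ be the prefixes of user~1 and of user~2 in the other blocks. Their lengths are now
fixed, so $(\W,U)$ and $(\X,V)$ are independent. Define
\begin{gather*}
  e(I)=H(\W_I\mid\W_{<I},U),\qquad f(J)=H(\X_J\mid\X_{<J},V),\\
  \delta_I=e(I)+f(J(I))+|I|T-2H\big(\W_I\oplus\X_{J(I)}\,\big|\,\W_{<I},U,\X_{<J(I)},V\big).
\end{gather*}
We have shown that
\begin{align}
  \Xi\le\kappa\sum_jv_j\,e(S_{t_j})-\frac{\theta\delta}{8},\qquad
  \delta:=2\big(T-e((0,1])\big)+e((1,rD])+\sum_{\text{tests }I}\delta_I.\label{eq:single}
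\end{align}
Every term of $\delta$ is nonnegative. For $\delta_I$ this follows from Lemma~\ref{lm:integer}.

\emph{Step 3: Rounding.} Put $\varepsilon=4^{QT+5}\delta$. Apply Lemma~\ref{lm:integer} to each test $I$, with
$k=|I|T\le QT$. It shows that $k_tT-f(J_t)$ is within $730\cdot4^{QT}\delta$ of an integer $y_t$, and within $\delta$
of $e(I)$ for every test $I$ of length $k_t$. Hence $|e(I)-y_t|\le\varepsilon$ for all such tests.

By the chain rule, $e$ is additive over adjacent intervals. A short segment is the difference of two tests,
so~\eqref{eq:words} gives, for $t=1,\dots,r$,
\[
  |e(S_t)-(y_t-y_{t-1})|\le2\varepsilon,\qquad
  |e(S_t)-(y_{t'}-y_{t'-1})|\le2\varepsilon,\qquad
  |e(S_0)-(y_r-y_0)|\le2\varepsilon.
\]
The first two terms of $\delta$ also give $|e(S_0)-T|\le\delta\le\varepsilon$.

Suppose that $\varepsilon<1/4$, and put $s_j=y_{t_j}-y_{t_j-1}$. These integers are nonnegative because
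$e(S_{t_j})\ge0$. Integers that differ by less than one are equal, so $y_t-y_{t-1}=s_{j(t)}$ for all $t$, and
\[
  \sum_ja_js_j=y_r-y_0=T.
\]
Thus $T$ is feasible, and $\sum_jv_je(S_{t_j})\le G(T)+2r\varepsilon\le G(T)+4QT\varepsilon$. If instead
$\varepsilon\ge1/4$, then trivially $\sum_jv_je(S_{t_j})\le QT\le4QT\varepsilon$.

By~\eqref{eq:sizes} we have $4^{QT}\le2^{qT/2}$ and $2^{14}(qT)^3\le2^{qT/2}$. Since $\kappa\le2^{-qT}$, these give
$4QT\kappa\varepsilon\le\theta\delta/16$. If $T$ is feasible, then~\eqref{eq:single} yields $\Xi\le\kappa G(T)$ in both
cases, as $G(T)\ge0$. If $T$ is not feasible, then $\varepsilon\ge1/4$, and~\eqref{eq:single} yields
\[
  \Xi\le-\theta\delta/16\le-\theta\,4^{-QT-8}.
\]
Neither bound depends on $n$. Letting $n\to\infty$ in~\eqref{eq:Xi} proves~\eqref{eq:infeasible} and the upper bound
in~\eqref{eq:feasible}.

\subsection{Achievability}
Let $T$ be feasible, and let $(s_j)$ attain the maximum in~\eqref{eq:knap}. Choose $y_0\in\{T,3T\}$ and put
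$y_t=y_0+s_{j(1)}+\dots+s_{j(t)}$. Then
\[
  T\le y_0\le y_1\le\dots\le y_r=y_0+T\le4T.
\]
Give each segment a \emph{load}: $y_t$ for a long segment of length $k_t$, $T$ for $S_0$, and $s_{j(t)}$ for $S_t$ with
$t\ge1$. By~\eqref{eq:words} and $j(t')=j(t)$, every test of length $k_t$ has total load $y_t$. The sum of all the
loads is at most $(9r+5)T$.

We now define two subspaces of $\F_2^{qT}$, which will carry the private messages.
\begin{itemize}
\item The space $\mathcal A$. Take a string of free bits and hand them out in order to the segments, from the top down,
giving each segment as many bits as its load. At the top of each segment write its own bits. At its bottom write, in
order, all the bits of this segment and of the earlier ones, with the last bit lowest. Set all other bits to zero. The
two parts fit into the segment because $4T+(9r+5)T=DT$.
\item The space $\mathcal B$. It consists of all vectors that vanish outside the probes and also vanish on the lowest
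$y_t$ bits of $J_t$, for each $t$.
\end{itemize}
The following lemma, proved in Appendix~\ref{app:separate}, says that the two spaces can be separated in every state.

\begin{lemma}\label{lm:separate}
Let $\ell\in\mathcal L_1$, $m\in\mathcal L_2\cup\{0\}$, $\w\in\mathcal A$ and $\x\in\mathcal B$. If
$\w^\ell\oplus\x^m=0$, then $\w^\ell=0$ and $\x^m=0$.
\end{lemma}

Let $\alpha(\ell)$ be the dimension of $\{\w^\ell:\w\in\mathcal A\}$, and let $\beta(m)$ be the dimension of
$\{\x^m:\x\in\mathcal B\}$. At an endpoint of a segment, $\alpha$ equals the total load above that level. Also
$\alpha(1)=\alpha(rD)=T$ and $\ip{\partial J_t}{\beta}=k_tT-y_t$. Let $F$ be the sum of the loads of the $\tau$ tests.
Then~\eqref{eq:laws} gives
\begin{align}
  \ip{p_{11}-p_{12}}{\alpha}=\theta(2F+T)+\kappa G(T),\qquad
  \ip{p_{22}-p_{21}}{\beta}=2\theta(KT-F).\label{eq:gains}
\end{align}

Let $\W$ and $\X$ be independent and uniform on $\F_2^{qT}$. Let $U_1$ and $U_2$ be the cosets $\W+\mathcal A$ and
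$\X+\mathcal B$. We use the following special case of the Han--Kobayashi scheme with coded time
sharing~\cite{HK},~\cite[Ch.~6]{ElGamalKim}. Each receiver first decodes the two common messages, carried by $U_1$ and
$U_2$, and then decodes its own private message. This achieves the private rates $\MI(\W;\Y\mid U_1,U_2)$ and
$\MI(\X;\Z\mid U_1,U_2)$, together with any nonnegative common rates that satisfy
\begin{align}
  R_{1c}\le\MI(U_1;\Y\mid U_2),\qquad R_{2c}\le\MI(U_2;\Y\mid U_1),\qquad
  R_{1c}+R_{2c}\le\MI(U_1,U_2;\Y)\label{eq:mac}
\end{align}
and the same three inequalities for $\Z$. These rates are per block. All mutual informations are conditioned on the
state and on the time-sharing variable, which here selects $y_0$.

First fix $y_0$. By Lemma~\ref{lm:separate}, given the two cosets, the output in state $(\ell,m)$ is uniform on an
affine space of dimension $\alpha(\ell)+\beta(m)$. So the private rates are $\ip{p_{11}}{\alpha}$ and
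$\ip{p_{22}}{\beta}$, and the limits on $R_{1c}+R_{2c}$ at the two receivers are
\[
  \Sigma_1=T\bar N_1-\ip{p_{11}}{\alpha}-\ip{p_{21}}{\beta},\qquad
  \Sigma_2=T\bar N_2-\ip{p_{12}}{\alpha}-\ip{p_{22}}{\beta}.
\]
By~\eqref{eq:Cstar} and~\eqref{eq:gains}, for either value of $y_0$,
\begin{align}
  \tfrac12(\Sigma_1+\Sigma_2)+\ip{p_{11}}{\alpha}+\ip{p_{22}}{\beta}=TC^*+\tfrac12\kappa G(T).\label{eq:total}
\end{align}
It remains to choose the time sharing so that $\Sigma_1=\Sigma_2$, and to check that this common sum rate is allowed
by the other constraints in~\eqref{eq:mac}.

Every level in $\mathcal L_2$ is at least as large as every level in $\mathcal L_1$. Hence
$\bar N_1=\E N_{21}+\lambda\E N_{11}$ and $\bar N_2=\E N_{22}+\lambda\E N_{12}$. Using~\eqref{eq:laws},
\eqref{eq:gains} and $\lambda K=5\tau$, we obtain
\[
  \Sigma_1-\Sigma_2=\theta(10\tau T-4F)+\rho,\qquad
  \rho=-\theta T\big(1+\lambda(rD-2)\big)+\kappa\Big(\lambda DT\sum_jv_j-G(T)\Big).
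\]
From~\eqref{eq:lambda}, $0\le G(T)\le T$ and $\kappa\le\theta/2$, we get $|\rho|\le7\theta T<2\tau\theta T$. If $y_0=T$,
then $F\le2\tau T$, so $\Sigma_1>\Sigma_2$. If $y_0=3T$, then $F\ge3\tau T$, so $\Sigma_1<\Sigma_2$. Some mixture of the
two choices therefore gives $\Sigma_1=\Sigma_2$. We use this mixture, for which~\eqref{eq:total} still holds.

Since $U_1$ and $U_2$ are independent given $y_0$,
\[
  \MI(U_1;\Y\mid U_2)+\MI(U_2;\Y\mid U_1)=\Sigma_1+\MI(U_1;U_2\mid\Y).
\]
Consider a state $(Q,m)$ with $m=m_t-k_t$ for some $t$. Because $m\ge Q$, the output $\Y$ is independent of $\W$. The
lowest $Q$ layers of $\X^m$ meet no probe, so they are determined by $U_2$, and thus $(\Y,U_2)$ determines $\W^Q$. In
this state,
\[
  \MI(U_1;U_2\mid\Y)=\MI(U_1;U_2,\Y)\ge\MI(U_1;\W^Q)\ge QT-(9r+5)T\ge QT/2.
\]
These states have total probability $p_{11}(Q)(1-\lambda)/2\ge1/(18r+24)$. By~\eqref{eq:sizes}, the average of
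$\MI(U_1;U_2\mid\Y)$ over all states is therefore at least $T$.

In a given state, each mutual information in~\eqref{eq:mac} lies in $[0,qT]$ and has the same value at both receivers.
By~(P2), replacing $\Y$ by $\Z$ changes its average by at most $T/4$. So the tighter limit on $R_{1c}$ and the tighter
limit on $R_{2c}$ add up to at least $\Sigma_1+T/2$. Common rates with $R_{1c}+R_{2c}=\Sigma_1=\Sigma_2$ are therefore
allowed. By~\eqref{eq:total}, the sum rate per channel use is $C^*+\kappa G(T)/(2T)$. This completes the proof of
Theorem~\ref{thm:knap}.

\section{Concluding Remarks}\label{sec:conclude}
For two-user layered erasure interference channels with synchronous block fading, we have determined the possible
shapes of the sum capacity over any finite range of coherence times, and the possible nonempty sets of best coherence
times. These results leave open the conjecture of~\cite{Zhu} on channels without a stochastically moderate layer. Our
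channels do have such a layer, since $\Prob(N_{11}\ge1)>\Prob(N_{12}\ge1)>\lambda\ge\Prob(N_{11}-N_{21}\ge1)$. We also
do not know how large $C(T)-C(T+1)$ can be, how few layers suffice to make it positive, or whether slower fading can
reduce the capacity of a Gaussian interference channel.

\appendices

\section{Proof of Lemma~\ref{lm:integer}}\label{app:integer}
First suppose that $U$ and $V$ are constant. Write $\delta=\delta'+\delta''$, where
\[
  \delta'=H(A)+H(B)-H(A\oplus B)\ge0,\qquad\delta''=k-H(A\oplus B)\ge0.
\]
Then $|H(A)+H(B)-k|=|\delta'-\delta''|\le\delta$. We claim that $H(A)$ is within $729\cdot4^k\delta$ of an integer. Put
$\xi=3\sqrt\delta$. We may assume that $9\xi<2^{-k}$, because otherwise $729\cdot4^k\delta\ge1$.

Let $\imath_A=-\log P_A(A)$, and define $\imath_B$ and $\imath_{A\oplus B}$ in the same way. The random variable
$\imath_A+\imath_B-\imath_{A\oplus B}$ is nonnegative and has mean $\delta'$. The mean of $k-\imath_{A\oplus B}$ is
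$\delta''$, which is the divergence of $A\oplus B$ from the uniform law. As in~\cite{Barron}, the inequality
$\ln z\le z-1$ and Pinsker's inequality give
\[
  \E(\imath_{A\oplus B}-k)^+\le(\log e)\sum_z\big(2^{-k}-P_{A\oplus B}(z)\big)^+\le\sqrt{\delta''}.
\]
Hence $\E|\imath_A+\imath_B-k|\le\delta'+\delta''+2\sqrt{\delta''}\le\xi$. Averaging over $B$ inside the absolute value
gives
\begin{align}
  \sum_aP_A(a)\,\big|\log(P_A(a)/\mu)\big|\le\xi,\qquad\mu:=2^{H(B)-k}.\label{eq:flat}
\end{align}

Let $\Omega=\{a:P_A(a)\ge\mu/2\}$ and $\nu=|\Omega|$. Outside $\Omega$, the logarithm in~\eqref{eq:flat} is at least one
in absolute value. On $\Omega$,
\[
  |P_A(a)-\mu|\le\max(P_A(a),\mu)\,|\ln(P_A(a)/\mu)|\le2P_A(a)\,|\log(P_A(a)/\mu)|.
\]
So $P_A$ is within $2\xi$, in $\ell_1$ norm, of $\mu$ times the indicator of $\Omega$. It follows that
$|1-\mu\nu|\le2\xi$. Therefore $\nu\ge1$, $|\log(\mu\nu)|\le4\xi$, and $P_A$ is within $4\xi$ of the uniform law on
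$\Omega$.

The same argument for $B$ gives a set of some size $\nu'$. Adding the two estimates on the logarithms,
\[
  |\log(\nu\nu')-k|\le8\xi+\delta\le9\xi<2^{-k}\le\log(1+2^{-k}).
\]
Since $\nu\nu'$ is an integer, it equals $2^k$. Thus $\log\nu$ is an integer.

Let $\gamma$ be $P_A$ minus the uniform law on $\Omega$. Then $\sum_{a\in\Omega}\gamma(a)\le0$, and so
\[
  \sum_aP_A(a)^2=\frac1\nu+\frac2\nu\sum_{a\in\Omega}\gamma(a)+\sum_a\gamma(a)^2\le\frac1\nu+16\xi^2.
\]
By Jensen's inequality,
\[
  H(A)\ge-\log\sum_aP_A(a)^2\ge\log\nu-\log(1+144\,\nu\delta)\ge\log\nu-208\cdot2^k\delta.
\]
Similarly $H(B)\ge k-\log\nu-208\cdot2^k\delta$. Hence $H(A)\le k+\delta-H(B)\le\log\nu+209\cdot2^k\delta$, which
proves the claim.

For general $U$ and $V$, let $\delta(u,v)$ be the value of $\delta$ given $U=u$ and $V=v$. Then
$\delta=\E\,\delta(U,V)$, and the first assertion of the lemma follows by averaging. Choose $u$ with
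$\E\,\delta(u,V)\le\delta$. Averaging over $V$ alone gives $|H(A\mid U=u)+H(B\mid V)-k|\le\delta$. Also some $v$ has
$\delta(u,v)\le\delta$, so by the claim $H(A\mid U=u)$ is within $729\cdot4^k\delta$ of an integer. The second assertion
follows.

\section{Proof of Lemma~\ref{lm:separate}}\label{app:separate}
We first show that a run of consecutive segments of total length at most $k_t$ has total load at most $y_t$. Since
$k_t<2k_0$, the run contains at most one long segment. By~\eqref{eq:words}, it is then either a single short segment or
a test. A short segment has load at most $T\le y_t$. A test of length $k_u\le k_t$ has load $y_u\le y_t$.

Now let $\w^\ell\oplus\x^m=0$. It suffices to prove that $\w^\ell=0$. This is clear if $m=0$. It is also clear if
$m=m_t-k_t$, because then the lowest $Q\ge\ell$ layers of $\x^m$ vanish.

Let $m=m_t$. The lowest $Q$ layers of $\x^m$ meet only the probe $J_t$. By the definition of $\mathcal B$, the vector
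$\w^\ell$ therefore vanishes on its lowest $y_t$ bits and on all layers of index at most $\ell-k_t$. If $\ell\le1$ we
are done, since $y_t\ge T$.

Otherwise $\ell$ is the lower endpoint of a segment. Consider the segments contained in $(0,\ell]$. Their endpoints and
$k_t$ are all multiples of $D$. So if such a segment is not contained in $(\ell-k_t,\ell]$, its top $D$ layers have
index at most $\ell-k_t$, and its own bits are zero. The remaining segments form a run, possibly empty, of length at
most $k_t$. They thus own at most $y_t$ bits. These are the last bits of the list written at the bottom of $\w^\ell$,
so they are zero as well. All the free bits that occur in $\w^\ell$ are zero, and hence $\w^\ell=0$.

\end{document}
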